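\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}
\title{Sharpness of the Rayleigh limit for the Cram\'er-Rao bound\\
in multichannel super resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hockmann showed that super resolution with bandlimit $n$ in dimension $d$ is
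well-conditioned in the sense of the Cram\'er-Rao bound once the sources are
further apart than the Rayleigh limit $R/n$, where $R=j_{d/2,1}/\pi$. For
$d\ge2$, the known ill-conditioned examples stop short of this value. We
construct examples that approach it. Our sources are observed in $L$ channels
with known signatures, and separation means that nearby sources have orthogonal
signatures, so that $L=1$ is the original model. For every $d\geq2$, we prove
that the threshold for well-conditionedness lies below $R$ by an amount of exact
order $L^{-1/d}$. For separations $\tilde q/n$ with $R\le\tilde q\le R+1$, the
worst-case smallest eigenvalue of the normalised Fisher information has exact
order $\tilde q-R+L^{-1/d}$. All constants depend on $d$ only. In particular,
the planar Rayleigh constant $1.22$ is optimal when the number of channels is
unrestricted. The exact threshold for a single channel remains open.
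\end{abstract}

\section{Introduction}

In sparse super resolution (SR), one observes the Fourier coefficients of order
at most $n$ of a discrete measure on the $d$-dimensional torus and estimates its
nodes and weights. Many measurement systems record several such data sets at
once, and each source enters them with its own known pattern. The signal is then
a vector-valued measure
\[
 \mu=\sum_{t\in Y}\alpha_t\,s_t\,\delta_t
\]
with unknown nodes $t$, unknown weights $\alpha_t$ and known unit vectors
$s_t\in\C^L$, which we call \emph{signatures}. In array processing this is the
model of signals with known waveforms \cite{LC,LHSV}. Two sources with
orthogonal signatures do not interact in the Fisher information. The resolution
problem is therefore to decide how far apart the \emph{non-orthogonal} sources
have to be. For $L=1$ no two sources are orthogonal, and this is the usual
question.

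Ferreira Da Costa and Mitra \cite{DM} proposed to measure the difficulty of SR
by the Cram\'er-Rao (CR) bound. Using a minorant from \cite{HK}, Hockmann
\cite{Ho} proved for $L=1$ that the problem is well-conditioned at separation
$\tilde q/n$ whenever
\[
 \tilde q>R:=\frac{j_{d/2,1}}{\pi}.
\]
This is sharp for $d=1$. For $d=2$, the number $R\approx1.22$ is Rayleigh's
constant, and \cite{Ho} proposes it as the point of transition. However, the
obstruction recorded there, which rests on the hexagonal configurations of Chen
and Moitra \cite{CM}, only reaches $\sqrt{4/3}\approx1.15$. Bessel zeros are
known to be optimal in related extremal problems for bandlimited functions
\cite{Gor,Cohn,Gon}, but those results do not produce ill-conditioned sources.
Further related work concerns radially weighted Vandermonde matrices in one
channel \cite{GDL} and vector-valued exponential sums in one variable
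\cite{BKM}.

\subsection{Contributions and outline of the paper}

Our main result is Theorem~\ref{thm:main}. For $d\ge2$, the threshold $q_d(L)$
for well-conditionedness with $L$ channels satisfies
\[
 R-C\,L^{-1/d}\le q_d(L)\le R-c\,L^{-1/d}
\]
with constants depending only on $d$. The sufficient condition of \cite{Ho} thus
holds for every number of channels, and it is the best condition with this
property. With any fixed number of channels it can be improved, by an amount
whose order we determine. We also find the order of the worst-case CR bound at
and just above the Rayleigh limit. For the single-channel model,
Corollary~\ref{cor:barrier} deduces that a class of proofs containing the one in
\cite{Ho} can improve neither the constant $R$ nor the linear decay of its
eigenvalue bound as $\tilde q\downarrow R$.

Our constants are not explicit, and the examples are informative only for large
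$L$. We do not determine $q_d(1)$.

Subsection~\ref{sec:CR} sets up the model and states the results. The examples
come from cubature rules on the torus with a large hole, which we construct in
Subsection~\ref{sec:cub} and turn into sources in Subsection~\ref{sec:ex}. The
passage from separated sets to families of orthogonal vectors is in the spirit
of Lov\'asz's orthonormal representations \cite{Lov}.
Subsections~\ref{sec:adm} and~\ref{sec:low} prove the matching lower bound for
the Fisher information.

\subsection{Notation}

Throughout, $d\geq2$. The letters $c,C$ denote positive constants that depend
only on $d$ and may change from line to line; numbered constants stay fixed. We
write $\|\cdot\|$ for Euclidean and operator norms, $B_r(x)$ for closed balls,
$B_r=B_r(0)$ and $x_+=\max(x,0)$. The symbol $|\cdot|$ applied to a set means
cardinality or volume. On $\T^d=\R^d/\Z^d$ we put
$\|t\|_\T=\min_{\ell\in\Z^d}\|t+\ell\|$. The $i$th positive zero of the Bessel
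function $J_\nu$ is $j_{\nu,i}$. Note that $R>1$.

The Fourier transform is $\hat f(\xi)=\int f(x)\e^{-2\pi\ii x\cdot\xi}\dd x$,
and the \emph{spectrum} of $f$ is the support of $\hat f$. We fix a smooth
radial function $\omega\ge0$ with support in $B_1$ and integral one, and set
$\omega_\eps=\eps^{-d}\omega(\cdot/\eps)$.

\section{Main results}

\subsection{Cram\'er-Rao lower bound with several channels}\label{sec:CR}

A \emph{configuration with $L$ channels} is a finite nonempty set
$Y\subset\T^d$ together with unit vectors $s_t\in\C^L$, $t\in Y$. Given nonzero
real weights $\alpha_t$, we observe
\[
 \sum_{t\in Y}\alpha_t\,\e^{-2\pi\ii t\cdot k}s_t+\zeta(k),
 \qquad k\in\mathcal I:=\{k\in\Z^d:\|k\|\le n\},
\]
with independent noise vectors $\zeta(k)\sim\mathcal{CN}(0,\delta^2I)$. As in
\cite{Ho}, the Fisher information matrix is $J=\delta^{-2}G^*G$, where $G$ is
the Jacobian of the mean with respect to weights and nodes.\footnote{For real
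parameters one may use $2\,\mathrm{Re}\,J$ instead. This only changes
constants, because our lower bounds hold for all complex vectors and our
examples use real ones.} Its inverse is the CR lower bound for the covariance of
unbiased estimators.

To remove the scales from $J$, let $u=(u_t)_{t\in Y}$ with
$u_t=(a_t,b_t)\in\C\times\C^d$, and define the \emph{normalised Fisher
information} $\tilde J$ by
\begin{equation}\label{eq:form}
 u^*\tilde Ju=n^{-d}\sum_{k\in\mathcal I}\|f_u(k)\|^2,\qquad
 f_u(k)=\sum_{t\in Y}\Bigl(a_t-2\pi\ii\,\frac{b_t\cdot k}{n}\Bigr)
 \e^{-2\pi\ii t\cdot k}s_t .
\end{equation}
Differentiating the mean gives
\begin{equation}\label{eq:J}
 J=\delta^{-2}n^d\,D^*\tilde JD,
\end{equation}
where the diagonal matrix $D$ multiplies $a_t$ by $1$ and $b_t$ by $n\alpha_t$.

\begin{definition}[Separation and condition, cf.\ {\cite{DM,Ho}} for $L=1$]
Let $0<q\le1$. A configuration is \emph{$q$-separated} if
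\[
 \langle s_t,s_{t'}\rangle=0\qquad\text{whenever }0<\|t-t'\|_\T<q .
\]
For $\tilde q>0$, let $\Lambda(\tilde q,L)$ be the infimum of
$\lambda_{\min}(\tilde J)$ over all $n\ge\tilde q$ and all
$(\tilde q/n)$-separated configurations with $L$ channels.\footnote{The
condition $n\geq\tilde q$ keeps each node separated from its own periodic
copies.} SR is \emph{well-conditioned} at $(\tilde q,L)$ if, for each
$\alpha_{\min}>0$, the quantity $\delta^2n^{-d}\lambda_{\min}(J)$ is bounded
away from zero over the same $n$ and configurations and all weights with
$|\alpha_t|\ge\alpha_{\min}$. The infimum of such $\tilde q$ is the
\emph{threshold} $q_d(L)$.
\end{definition}

The first proposition provides the examples. The badly determined direction is a
common translation of all sources, so knowing the weights would not help.

\begin{proposition}[Ill-conditioned configurations]\label{prop:ex}
There is $C>0$ with the following property. For all $L\in\N$ and
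$0<\tilde q\le R+1$, there are $n\ge\tilde q$ and a $(\tilde q/n)$-separated
configuration with signatures in $\R^L$ such that the vector $u$ with $a_t=0$
and $b_t=(1,0,\dots,0)$ for all $t$ satisfies
\[
 u^*\tilde Ju\le C\bigl(\tilde q-R+CL^{-1/d}\bigr)_+\|u\|^2 .
\]
If $\tilde q\le R-CL^{-1/d}$, then moreover
$\sum_{t}\e^{-2\pi\ii t\cdot k}s_t=0$ for all
$k\in\mathcal I\setminus\{0\}$. With unit weights, all translates of this
configuration then give the same data.
\end{proposition}
\begin{proof}See Subsection~\ref{sec:ex}.\end{proof}

The second proposition shows that these examples use the channels optimally, up
to constants.

\begin{proposition}[Conditioning with $L$ channels]\label{prop:low}
There is $c>0$ such that
\[
 \Lambda(\tilde q,L)\ge c\bigl(\tilde q-R+cL^{-1/d}\bigr)_+
\]
for all $L\in\N$ and $0<\tilde q\le R+1$.
\end{proposition}
\begin{proof}See Subsection~\ref{sec:low}.\end{proof}

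\begin{thm}\label{thm:main}
Let $d\ge2$. There are $c,C>0$ depending only on $d$ such that, for all
$L\in\N$,
\[
 c\,L^{-1/d}\le R-q_d(L)\le C\,L^{-1/d}
\]
and, for $R\le\tilde q\le R+1$,
\[
 c\bigl(\tilde q-R+L^{-1/d}\bigr)\le\Lambda(\tilde q,L)
 \le C\bigl(\tilde q-R+L^{-1/d}\bigr).
\]
In particular, SR is well-conditioned at $(\tilde q,L)$ for every $L$ if and
only if $\tilde q\ge R$. At $\tilde q=R$, the worst-case normalised CR bound
$\|\tilde J^{-1}\|$ has exact order $L^{1/d}$.
\end{thm}
\begin{proof}
By \eqref{eq:J} and $n\geq\tilde q$, we have
\[
 \delta^2n^{-d}\lambda_{\min}(J)\ge
 \min(1,\tilde q^2\alpha_{\min}^2)\,\Lambda(\tilde q,L),
\]
and $J$ is singular whenever $\tilde J$ is. Well-conditionedness persists when
$\tilde q$ increases. All claims now follow from Propositions~\ref{prop:ex}
and~\ref{prop:low}.
\end{proof}

The signs of the signatures matter. Orthogonal vectors with nonnegative entries
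have disjoint supports. For such signatures each channel contains a separated
scalar problem, and \eqref{eq:form} gives
$\lambda_{\min}(\tilde J)\ge\Lambda(\tilde q,1)$.

The examples also say something about one channel. Applied to an arbitrary node
set, Poisson summation with a minorant bounds $\tilde J$ from below by a
multiple of the identity plus terms that couple only close pairs of nodes. These
terms are absent for separated sets, and this is how the bound in \cite{Ho}
arises, with a constant of order $\tilde q-R$. No inequality of this form does
better, even if the coupling terms are tailored to the node set.

\begin{corollary}\label{cor:barrier}
Let $0<\tilde q\le R+1$ and $\gamma>0$. Suppose that for every $n\ge\tilde q$
and every finite $Y\subset\T^d$, the single-channel matrix (with all $s_t=1$)
satisfies $\tilde J\succeq\gamma I+E$ for some Hermitian matrix $E$ whose
$(d+1)\times(d+1)$ blocks $E_{t,t'}$ vanish unless
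$0<\|t-t'\|_\T<\tilde q/n$. Then $\tilde q>R$ and $\gamma\le C(\tilde q-R)$.
\end{corollary}
\begin{proof}
Take a $(\tilde q/n)$-separated configuration with $L$ channels and a vector
$u$. Apply the assumed inequality to $(s_{t,\ell}\,u_t)_{t\in Y}$ and sum over
$\ell=1,\dots,L$. The left side becomes \eqref{eq:form}. Each block of $E$ is
multiplied by the inner product of the two signatures and disappears. Hence
$\Lambda(\tilde q,L)\ge\gamma$ for all $L$, and we let $L\to\infty$ in
Proposition~\ref{prop:ex}.
\end{proof}

\subsection{Cubature rules with a hole}\label{sec:cub}

Let $\mathcal P_m$ be the space of real trigonometric polynomials on $\T^d$ with
frequencies in $\Z^d\cap B_m$. A \emph{rule of degree $m$} is a probability
measure $\sigma$, supported on finitely many rational points of $\T^d$, such
that $\int T\dd\sigma=\int_{\T^d}T$ for all $T\in\mathcal P_m$. Upper bounds for
the holes of such rules have been studied on the sphere \cite{Yud} and on the
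torus \cite{Kun}. We need a construction in the opposite direction, starting
from the following formula on $\R^d$.

\begin{thm}[Ben Ghanem and Frappier \cite{BF}, see {\cite[Thm.~3.1]{Cohn}}]
There are positive numbers $w_0,w_1,\dots$ such that every radial Schwartz
function $F(\xi)=F_0(\|\xi\|)$ with spectrum in $B_1$ satisfies
\[
 \int_{\R^d}F=w_0F_0(0)+\sum_{i\ge1}w_i\,F_0(j_{d/2,i}/\pi).
\]
\end{thm}

Spread the mass $w_i$ uniformly over the sphere of radius $j_{d/2,i}/\pi$ and
put the mass $w_0$ at the origin. Averaging over rotations shows that the
resulting measure $\nu\ge0$, which is supported in
$\{0\}\cup\{\|\xi\|\ge R\}$, satisfies
\begin{equation}\label{eq:nu}
 \int F\dd\nu=\int_{\R^d}F
 \qquad\text{for all Schwartz functions $F$ with spectrum in $B_1$.}
\end{equation}
Testing with translates of $\hat\omega(\lambda\,\cdot)^2$ for a small fixed
$\lambda$ gives $\nu(B_R(\xi))\le C$ for all $\xi$.

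Periodising $\nu$ folds distant spheres back into the hole. The next two lemmata
remove this aliasing completely, at the price of a bounded loss in the degree.
Put $\Omega_M=[-M/2,M/2)^d$.

\begin{lemma}\label{lem:mass}
There is $c_1>0$ such that, for all sufficiently large $M$ and all
$T\in\mathcal P_M$,
\[
 \int_{\Omega_M\setminus B_{2R}}|T(\xi/M)|\dd\xi\ge c_1\|T\|_\infty .
\]
\end{lemma}
\begin{proof}
Otherwise there is a sequence with $M\to\infty$ and $\|T\|_\infty=1$ along which
the integrals tend to zero. The functions $\tilde T=T(\cdot/M)$ have spectrum in
$B_1$. By Bernstein's inequalities, $\|\nabla\tilde T\|\le2\pi$ on $\R^d$ and
$|\tilde T(\xi+\ii\xi')|\le\e^{2\pi\|\xi'\|}$. Choose $\xi_*\in\Omega_M$ with
$|\tilde T(\xi_*)|=1$. Then $|\tilde T|\ge1/2$ on $B_{1/(4\pi)}(\xi_*)$, so by
periodicity the integrals can only tend to zero if eventually
$\|\xi_*\|\le2R+1$. By Montel's theorem, a subsequence of the $\tilde T$
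converges locally uniformly to an entire function. This function is nonzero and
vanishes on $\R^d\setminus B_{2R}$, which is impossible.
\end{proof}

\begin{lemma}[Rules with a hole]\label{lem:hole}
There are $C_1,m_0\in\N$ such that for every integer $m\ge m_0$ there is a rule
of degree $m$ supported in
\[
 \{0\}\cup\Bigl\{\eta\in\T^d:\|\eta\|_\T>\frac{R}{m+C_1}\Bigr\}.
\]
\end{lemma}
\begin{proof}
We first construct a window function. Fix $K\in\N$ with $2^K\ge2|B_R|/c_1$. With
$\sinc y=\sin(\pi y)/(\pi y)$, let
\[
 W_0(\eta)=\hat\omega(\eta)^2\prod_{i=1}^d\sinc^{2K+2}(\eta_i),
 \qquad S(\eta)=\sum_{\ell\in\Z^d}W_0(\eta+\ell).
\]
The function $W_0\geq 0$ is a Schwartz function with compact spectrum, so $S$ is
a trigonometric polynomial. Since $|\hat\omega|\le1$ and
$\sum_{\ell\in\Z}\sinc^2(y+\ell)=1$, we have $0\le S\le1$, with $S<1$ outside
$\Z^d$. The zeros of $\sinc$ and the decay of $\hat\omega$ give
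\begin{equation}\label{eq:alias}
 W_0(\eta+\ell)\le C\|\eta\|^{2K+2}\|\ell\|^{-d-1}
 \qquad(\ell\in\Z^d\setminus\{0\},\ \|\eta\|\le1/2).
\end{equation}
Expanding $W_0$ at the origin, we obtain
$1-S(\eta)=a\|\eta\|^2+O(\|\eta\|^4)$ with some $a>0$. Therefore, for large $M$
and with $\beta=3aR^2M^{-2}$,
\begin{equation}\label{eq:S}
 1-S(\eta)\le\beta/2\ \text{ if }\|\eta\|_\T\le R/M,\qquad
 1-S(\eta)\ge\beta\ \text{ if }\|\eta\|_\T\ge2R/M .
\end{equation}
Now define
\[
 W=W_0\sum_{i=0}^{K-1}(1-S)^i .
\]
This is a Schwartz function with $0\le W\le KW_0$ and with periodisation
$1-(1-S)^K$. Choose $C_1\in\N$ such that its spectrum lies in $B_{C_1}$.

Let $m$ be large, put $M=m+C_1$, and suppose that the desired rule does not
exist. Consider the vectors
$(\cos2\pi h\cdot\eta,\ \sin2\pi h\cdot\eta)_h$, where $h$ runs through one
element of each pair $\pm h$ in $\Z^d\cap B_m\setminus\{0\}$, and $\eta$ runs
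through the rational points of the prescribed set. Their convex hull does not
contain the origin. A separating hyperplane and continuity yield
$T\in\mathcal P_m$ with
\[
 \|T\|_\infty=1,\qquad\int_{\T^d}T=0,\qquad T(0)\le0,\qquad
 T(\eta)\le0\ \text{ for }\|\eta\|_\T\ge R/M .
\]
The Schwartz function $F(\xi)=T(\xi/M)W(\xi/M)$ has spectrum in $B_1$, and we
estimate both sides of \eqref{eq:nu}.

By periodisation and the vanishing mean of $T$, followed by \eqref{eq:S} and
Lemma~\ref{lem:mass},
\[
 \int_{\R^d}F=-\int_{\Omega_M}T(\xi/M)\bigl(1-S(\xi/M)\bigr)^K\dd\xi
 \ge c_1\beta^K-|B_R|(\beta/2)^K\ge\tfrac12c_1\beta^K\geq cM^{-2K}.
\]
On the support of $\nu$, the function $F$ can be positive only in the balls
$B_R(M\ell)$ with $\ell\in\Z^d\setminus\{0\}$. Hence \eqref{eq:alias} gives
\[
 \int F\dd\nu\le C\sum_{\ell\ne0}M^{-2K-2}\|\ell\|^{-d-1}\,\nu(B_R(M\ell))
 \le CM^{-2K-2}.
\]
For large $m$, the two estimates contradict \eqref{eq:nu}.
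\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}\label{sec:ex}

\begin{proof}
Let $m=\lfloor L^{1/d}/4\rfloor$. If $m<\max(m_0,C_1,5(R+1))$, then $L$ is
bounded in terms of $d$. In that case a single source with $n=R+1$ proves the
first claim for large $C$, and the second claim is void. So assume that
$m\geq\max(m_0,C_1,5(R+1))$, and set
\[
 \rho_0=\frac{R}{m+C_1},\qquad\rho=\frac{\tilde q}{m}<\frac14,\qquad
 \tau=m(\rho-\rho_0)_+,\qquad U=\{\eta:0<\|\eta\|_\T\le\rho\}.
\]
Then $\tau\le(\tilde q-R+CL^{-1/d})_+$.

\emph{Step 1: there is a rule $\sigma'$ of degree $m$ with
$\sigma'(U)\le C\tau m^{-d}$.} Let $\sigma$ be the rule from
Lemma~\ref{lem:hole}. If $\tau=0$, take $\sigma'=\sigma$. Assume now that
$\tau>0$.

Every rule of degree $m$ gives $U$ mass at most $Cm^{-d}$. To see this, let
$H=\Z^d\cap B_{m/(6R+6)}$. The polynomial
$|\sum_{h\in H}\e^{2\pi\ii h\cdot\eta}|^2\in\mathcal P_m$ has mean $|H|\geq cm^d$
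and is at least $|H|^2/4$ on $U$.

Move each atom of $\sigma$ in $U$, by a distance of at most
$2(\rho-\rho_0)=2\tau/m$, to a rational point outside $U\cup\{0\}$. Call the
resulting measure $\sigma_1$. The kernel
$D_m(\eta)=\sum_{\|h\|\le m}\e^{2\pi\ii h\cdot\eta}$ has gradient at most
$Cm^{d+1}$. Thus $g=D_m*(\sigma-\sigma_1)\in\mathcal P_m$ has mean zero and
\[
 \|g\|_\infty\le Cm^{-d}\cdot m^{d+1}\cdot\tau/m\le C_2\tau .
\]
Let $\lambda$ be the uniform probability measure on the grid
$(2m+1)^{-1}\Z^d/\Z^d$, which is a rule of degree $2m$. Then
\[
 \sigma'=\frac{\sigma_1+(C_2\tau+g)\lambda}{1+C_2\tau}
\]
is a probability measure. Its Fourier coefficient at $0<\|h\|\le m$ is a
multiple of $\hat\sigma_1(h)+\hat g(h)=\hat\sigma(h)=0$, so it is a rule of
degree $m$. Finally, $\sigma'(U)\le2C_2\tau\lambda(U)\le C\tau m^{-d}$.

\emph{Step 2: reducing the number of atoms.} Let $N_m=|\Z^d\cap B_m|$. Apply
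Carath\'eodory's theorem to the $(N_m+1)/2$ functions consisting of $\ind_U$ and
the distinct functions $\cos2\pi h\cdot\eta$ with $0<\|h\|\le m$. We obtain
rational points $\eta_1,\dots,\eta_P$ and weights $p_\ell>0$ of sum one, with
$2P\le N_m+3\le(4m)^d\le L$, such that
\[
 \sigma''=\tfrac12\sum_{\ell=1}^Pp_\ell\,(\delta_{\eta_\ell}+\delta_{-\eta_\ell})
\]
is a rule of degree $m$ and $\sigma''(U)=\sigma'(U)$.

\emph{Step 3: the configuration.} Let $N>2m$ be a common denominator of the
$\eta_\ell$. Put $n=N\rho\geq\tilde q$ and $Y=N^{-1}\Z^d/\Z^d$. Define unit
vectors
\[
 s_{h/N}=\bigl(\sqrt{p_\ell}\cos2\pi h\cdot\eta_\ell,\
 \sqrt{p_\ell}\sin2\pi h\cdot\eta_\ell\bigr)_{\ell=1}^P ,
\]
padded with zeros to length $L$. They satisfy
\begin{equation}\label{eq:gram}
 \langle s_{h/N},s_{h'/N}\rangle=\int\e^{2\pi\ii(h-h')\cdot\eta}\dd\sigma''(\eta),
\end{equation}
which vanishes for $0<\|h-h'\|\le m$. The configuration is therefore
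$q$-separated with $q=m/N=\tilde q/n$. By \eqref{eq:gram} and the orthogonality
of the characters of $\Z^d/N\Z^d$,
\[
 \Bigl\|\sum_{t\in Y}\e^{-2\pi\ii t\cdot k}s_t\Bigr\|^2=N^{2d}\sigma''(\{k/N\}).
\]
The map $k\mapsto k/N$ sends $\mathcal I\setminus\{0\}$ injectively into $U$. If
$\tau=0$, then $\sigma''(U)=0$, so all these Fourier coefficients vanish and
$u^*\tilde Ju=0$. If $\tau>0$, then $\tilde q>m\rho_0\ge1/2$. The term $k=0$
does not contribute to \eqref{eq:form} and $\|u\|^2=N^d$, so
\[
 \frac{u^*\tilde Ju}{\|u\|^2}\le4\pi^2\Bigl(\frac Nn\Bigr)^d\sigma''(U)
 \le C\rho^{-d}\,\tau m^{-d}=C\tilde q^{-d}\tau\le C\tau .\qedhere
\]
\end{proof}

\subsection{Admissible functions near the edge of their support}\label{sec:adm}

For the lower bound we use the admissible function of \cite{HK,Ho}, whose
construction goes back to \cite{KL}. We let its support be slightly
\emph{larger} than the separation, so we need to control it near the boundary.

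The function $y\mapsto y^{1-d/2}J_{d/2-1}(2\pi y)$, which we call $\Gamma$, has
derivative $-2\pi y^{1-d/2}J_{d/2}(2\pi y)$. It decreases on $[0,R/2]$ to a
negative value, and $\Gamma'(R/2)=0$. Let
\[
 \varphi(x)=\Bigl(1-\frac{\Gamma(\|x\|)}{\Gamma(R/2)}\Bigr)\ind_{B_{R/2}}(x)\ge0 .
\]
Both $\varphi$ and $\nabla\varphi$ vanish on the boundary of $B_{R/2}$. Hence
the weak second derivatives of $\varphi$ are bounded, and Bessel's equation
gives
\begin{equation}\label{eq:pde}
 \Bigl(1+\frac{\triangle}{4\pi^2}\Bigr)\varphi=\ind_{B_{R/2}} .
\end{equation}
For $R\le r\le R+2$, put $\varphi_r(x)=\varphi(Rx/r)$ and
$F_r(\xi)=(1-\|\xi\|^2)\hat\varphi_r(\xi)^2$. With the column vector
$p(\xi)=(1,-2\pi\ii\xi_1,\dots,-2\pi\ii\xi_d)^\top$, define
\[
 \Psi_r(z)=\int_{\R^d}F_r(\xi)\,\overline{p(\xi)}\,p(\xi)^\top
 \e^{2\pi\ii z\cdot\xi}\dd\xi\in\C^{(d+1)\times(d+1)} .
\]
Parts (i) and (ii) below are essentially contained in \cite{Ho}.

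\begin{lemma}\label{lem:psi}
There are $c_2,C_3>0$ such that, for $R\le r\le R+2$ and $z\in\R^d$,
\begin{enumerate}
\item[(i)] $F_r\le C\,\ind_{B_1}$,
\item[(ii)] $\Psi_r(0)\succeq c_2(r-R)I$,
\item[(iii)] $\|\Psi_r(z)-\Psi_r(0)\|\le C_3\|z\|$,
\item[(iv)] $\|\Psi_r(z)\|\le C\,(r-\|z\|)_+^{(d+1)/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $\hat\varphi_r$ is real and uniformly bounded. Since
$F_r$ is radial, $\Psi_r(0)$ is diagonal with entries $\int F_r$ and
$\frac{4\pi^2}{d}\int\|\xi\|^2F_r$. By \eqref{eq:pde}, Plancherel's theorem and
the divergence theorem,
\[
 \int F_R=\int\varphi\ge0,\qquad
 \int\|\xi\|^2F_R=-\frac1{4\pi^2}\int_{B_{R/2}}\triangle\varphi=0 .
\]
With $\kappa=r^2/R^2$ and $i\in\{0,1\}$, a dilation therefore gives
\[
 \int\|\xi\|^{2i}F_r
 =\kappa^{d/2-i-1}\int\|\xi\|^{2i}(\kappa-\|\xi\|^2)\hat\varphi^2
 \ge\kappa^{d/2-i-1}(\kappa-1)\int\|\xi\|^{2i}\hat\varphi^2 .
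\]
This proves (ii).

Up to sign, the entries of $\Psi_r$ are convolutions of a derivative of
$\varphi_r$ of order at most two with
$\chi_r=(1+\triangle/4\pi^2)\varphi_r$. Both factors are uniformly bounded and
supported in $B_{r/2}$. Moreover, $\chi_r$ is the restriction of a smooth
function to this ball, so $\|\chi_r(\cdot+z)-\chi_r\|_{L^1}\le C\|z\|$. This
gives (iii). Finally, for $\|z\|\le r$ the lens $B_{r/2}\cap B_{r/2}(z)$ lies in
a cylinder of height $r-\|z\|$ and radius $\sqrt{r(r-\|z\|)/2}$, and it is empty
for $\|z\|>r$. This gives (iv).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}\label{sec:low}

Fix $A\ge2$ with $c_2(A-1)\ge2C_3+1$. This constant depends only on $d$. Let
\begin{equation}\label{eq:eps}
 0<\eps\le\min\Bigl(\frac1{10},\frac1{2A},L^{-1/d}\Bigr),\qquad
 R-\eps\le\tilde q\le R+1,
\end{equation}
and consider a $(\tilde q/n)$-separated configuration with $L$ channels, where
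$n\ge\tilde q$. We rescale and lift it to $X=n(Y+\Z^d)\subset\R^d$. Signatures
and coefficients are extended $n\Z^d$-periodically, and we write
$\Omega=[0,n)^d$ and $X_0=X\cap\Omega$.

Distinct points of $X$ at distance less than $\tilde q$ have orthogonal
signatures, and $\tilde q\geq9/10$. Every ball $B$ of radius at most $R+3+d$ can
be split into at most $C$ sets of diameter less than $9/10$. On each of them the
signatures are orthonormal. Counting dimensions and using Bessel's inequality,
we get
\begin{equation}\label{eq:local}
 |X\cap B|\le CL,\qquad
 \sum_{x\in X\cap B}|\langle e,s_x\rangle|^2\le C\|e\|^2\quad(e\in\C^L).
\end{equation}
The next lemma bounds the interaction between sources whose difference lies in
the thin shell
\[
 \Sigma=\{z\in\R^d:\tilde q-2\eps\le\|z\|\le\tilde q+A\eps\}\subset B_{R+2}.
\]
It combines the second estimate in \eqref{eq:local} with the curvature of the
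sphere, and it is the place where $d\ge2$ is needed.

\begin{lemma}[Interaction across a thin shell]\label{lem:shell}
For $v,v'\in\C^{X_0}$, extended periodically, let
$g(z)=\sum_{x\in X}\omega_\eps(z-x)v_xs_x$, and define $g'$ in the same way from
$v'$. Then
\[
 \int_\Omega\int_{\R^d}\ind_\Sigma(z'-z)\,|\langle g(z),g'(z')\rangle|\dd z'\dd z
 \le C\eps^{(1-d)/2}(L\eps^d)^{1/16}\|v\|\,\|v'\| .
\]
\end{lemma}
\begin{proof}
Write $g=we$ and $g'=w'e'$ with $w=\|g\|$ and $w'=\|g'\|$, where $e$ and $e'$
are set to zero at the zeros of $g$ and $g'$. The signatures that contribute to
$g(z)$ are orthonormal, because $2\eps<\tilde q$. Hence, with
$\|\cdot\|_\Omega$ denoting the norm of $L^2(\Omega)$,
\begin{equation}\label{eq:w}
 \|w\|_\Omega^2=\|\omega_\eps\|_{L^2}^2\|v\|^2\le C\eps^{-d}\|v\|^2,
\end{equation}
and likewise for $w'$. By the Cauchy-Schwarz inequality, the integral in the
lemma is at most $(I_1I_2)^{1/2}$, where
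\begin{align*}
 I_1&=\int_\Omega\int_{\R^d}\ind_\Sigma(z'-z)\,w(z)w'(z')\dd z'\dd z,\\
 I_2&=\int_\Omega\int_{\R^d}\ind_\Sigma(z'-z)\,|\langle e(z),e'(z')\rangle|^2\,
 w(z)w'(z')\dd z'\dd z .
\end{align*}

\emph{The integral $I_2$.} The vector $e'(z')$ has norm at most one and lies in
the span of the orthonormal system $\{s_x:\|x-z'\|<\eps\}$. Therefore
\[
 |\langle e(z),e'(z')\rangle|^2\le\sum_{\|x-z'\|<\eps}|\langle e(z),s_x\rangle|^2 .
\]
Integrating and using \eqref{eq:local}, we find for every $z$ that
\[
 \int_{\R^d}\ind_\Sigma(z'-z)|\langle e(z),e'(z')\rangle|^2\dd z'
 \le|B_\eps|\sum_{x\in X\cap B_{R+3}(z)}|\langle e(z),s_x\rangle|^2\le C\eps^d .
\]
The same bound holds with $z$ and $z'$ interchanged. Schur's test and
periodicity give $I_2\le C\eps^d\|w\|_\Omega\|w'\|_\Omega$.

\emph{The integral $I_1$.} Polar coordinates and the decay of the Fourier
transform of surface measure on the sphere give
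\[
 |\widehat{\ind_\Sigma}(\xi)|\le C\eps\,(1+\|\xi\|)^{-(d-1)/2}.
\]
Suppose that $f,f'\in L^2(\R^d)$ each vanish outside a set of measure $V\le C$.
Then $|\hat f|\le V^{1/2}\|f\|_{L^2}$, and likewise for $f'$. Apply Plancherel's
theorem and split the integral at $\|\xi\|=V^{-1/(2d)}$. As $d\ge2$, this yields
\begin{equation}\label{eq:sparse}
 |\langle\ind_\Sigma*f,f'\rangle|
 \le C\eps\bigl(V^{1/2}+V^{(d-1)/(4d)}\bigr)\|f\|_{L^2}\|f'\|_{L^2}
 \le C\eps V^{1/8}\|f\|_{L^2}\|f'\|_{L^2}.
\end{equation}
Divide $\Omega$ into congruent cubes $Q$ of side
$n/\lceil n\rceil\in[1/2,1]$, and let $Q^*=Q+B_{R+2}$. The functions $w$ and
$w'$ vanish outside $X+B_\eps$. By \eqref{eq:local}, this set meets $Q^*$ in
measure at most $CL\eps^d\le C$. We apply \eqref{eq:sparse} to $f=w\ind_Q$ and
$f'=w'\ind_{Q^*}$ and sum over $Q$. The sets $Q^*$ have bounded overlap, also
modulo $n\Z^d$, so the Cauchy-Schwarz inequality gives
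\[
 I_1\le C\eps(L\eps^d)^{1/8}\|w\|_\Omega\|w'\|_\Omega .
\]
The bounds for $I_1$ and $I_2$, together with \eqref{eq:w}, prove the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Assume \eqref{eq:eps}, and put $r=\tilde q+A\eps\in[R,R+2]$ and
$\tilde\omega=\omega_\eps*\omega_\eps$. By Lemma~\ref{lem:psi}(i), the Schwartz
function $F_r\hat\omega_\eps^2$ is at most $C\ind_{B_1}$. Inserting it in
\eqref{eq:form} and applying Poisson's summation formula, we get
\begin{align}
 C\,u^*\tilde Ju
 &\ge n^{-d}\sum_{k\in\Z^d}(F_r\hat\omega_\eps^2)(k/n)\,\|f_u(k)\|^2\notag\\
 &=\sum_{x\in X_0}\sum_{y\in X}\langle s_x,s_y\rangle\,
 u_y^*\,(\Psi_r*\tilde\omega)(y-x)\,u_x .\label{eq:poisson}
\end{align}
Split $\Psi_r=\Psi^{(1)}+\Psi^{(2)}$ with $\Psi^{(2)}=\Psi_r\ind_\Sigma$, and
let $S_1,S_2$ be the corresponding parts of \eqref{eq:poisson}.

By Lemma~\ref{lem:psi}(iv), $\Psi^{(1)}$ is supported in $B_{\tilde q-2\eps}$.
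The continuous function $\Psi^{(1)}*\tilde\omega$ thus vanishes for
$\|z\|\ge\tilde q$. Distinct points at smaller distance have orthogonal
signatures, so only the terms with $x=y$ remain in $S_1$. Since
$4\eps<\tilde q$, we have
$(\Psi^{(1)}*\tilde\omega)(0)=(\Psi_r*\tilde\omega)(0)$. Parts (ii) and (iii) of
Lemma~\ref{lem:psi} and the choice of $A$ give
\[
 S_1\ge\bigl(c_2(r-R)-2C_3\eps\bigr)\|u\|^2
 \ge\bigl(c_2(\tilde q-R+\eps)+\eps\bigr)\|u\|^2 .
\]

For $S_2$, let $g_i(z)=\sum_{x\in X}\omega_\eps(z-x)(u_x)_i\,s_x$ for
$i=0,\dots,d$. Writing out the convolutions and using periodicity, we obtain
\[
 S_2=\sum_{i,i'=0}^d\int_\Omega\int_{\R^d}\Psi^{(2)}_{i',i}(z'-z)\,
 \langle g_i(z),g_{i'}(z')\rangle\dd z'\dd z .
\]
Lemma~\ref{lem:psi}(iv) shows that
$\|\Psi^{(2)}\|\le C\eps^{(d+1)/2}\ind_\Sigma$. Hence Lemma~\ref{lem:shell}
gives
\[
 |S_2|\le C_4\,\eps\,(L\eps^d)^{1/16}\|u\|^2 .
\]

Now choose $\eps=c_3L^{-1/d}$, where $c_3\le\min(1/10,1/(2A))$ is so small that
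$C_4c_3^{d/16}\le1$. Then $|S_2|\le\eps\|u\|^2$, and \eqref{eq:poisson} becomes
\[
 C\,u^*\tilde Ju\ge c_2\bigl(\tilde q-R+c_3L^{-1/d}\bigr)\|u\|^2
 \qquad\text{for }R-c_3L^{-1/d}\le\tilde q\le R+1 .
\]
For smaller $\tilde q$ and $c\le c_3$, the claim only says that
$\Lambda(\tilde q,L)\ge0$.
\end{proof}

\end{document}
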